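\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lk}{\mathcal{L}}

\title{Unavoidable Leakage of Universal Secure Network Coding\\ against Stronger Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
Shioji, Matsumoto and Uyematsu showed that the universal secure network code based on MRD codes is not perfectly secure when the eavesdropper can move her $\mu$ taps between time slots. This paper bounds the leakage of every outer code, linear or not. Let $n>\mu\ge1$ symbols of $\F_q$ be sent in each of $m$ slots, and let the message consist of $(n-\mu)m-\Delta\ge1$ uniform symbols, where $\Delta\ge0$. If the decoding error probability is at most $\varepsilon\le1/4$, then some choice of taps reveals at least
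\[
\frac{q^{-\Delta-1}}{8\cdot10^{r}}\ln\Bigl(1+\frac{q-1}{1+\varepsilon q^{r}}\Bigr)\ \text{nats},\qquad r=\Bigl\lfloor\frac{\Delta}{n-\mu}\Bigr\rfloor+1 .
\]
For $q\ge(n-\mu)m$, codes with a public random seed attain this bound for every such $\varepsilon$, up to a factor depending only on $m$. We also show that the leakage of the MRD scheme at full rate grows at least logarithmically in $m$, and we give a necessary and sufficient condition for perfect security under a restricted tapping duration.

\section{Introduction}

In network coding \cite{ACLY}, intermediate nodes forward functions of the packets they receive. Cai and Yeung \cite{CY} showed that this can also provide secrecy. If a network delivers $n$ symbols per time slot and $\mu$ links are tapped, then $n-\mu$ symbols can be sent with no leakage at all. Their outer code has to be matched to the network code.

Silva and Kschischang \cite{SK} removed this dependence by combining maximum rank distance (MRD) codes with coset coding \cite{OW}. Their scheme is universal, meaning that it is secure on every linear network code. It spreads a message over $m$ time slots and assumes that the taps stay in place during that time. Shioji, Matsumoto and Uyematsu \cite{SMU} allowed the taps to move. Their main theorem states that the MRD scheme then leaks a nonzero amount of information, for all code parameters and already for $\mu=1$. It does not cover other outer codes, and it does not quantify the leakage.

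Matsumoto \cite{Mat} then showed that a randomly chosen, publicly known hash function keeps the leakage below $q^{-\Delta}$ in the same model, where $\Delta$ is the number of symbols by which the message falls short of $(n-\mu)m$. His converse applies to rates above $n-\mu$. Other universal schemes with small leakage use affine extractors \cite{CDS} or, for fixed taps, random precoders \cite{MH}. Exact leakage exponents are known for ensembles of random codes \cite{BTM} and of hash functions \cite{RC}, but they do not exclude better codes outside those ensembles. We know of no earlier lower bound in the model of \cite{SMU} that holds for all outer codes at rates up to $n-\mu$.

We prove such a bound for all codes with error probability $\varepsilon\le1/4$. Fix $n,\mu,m,\Delta$, let $q$ grow, and allow a public seed on which the choice of taps does not depend. Then our results determine the order of the least possible leakage. It is $q^{-\Delta-1}\ln q$ for error-free decoding. For a fixed $0<\varepsilon\le1/4$ it drops to $q^{-\Delta-r}$, with $r=\lfloor\Delta/(n-\mu)\rfloor+1$, and we determine the whole transition between the two. The smaller order is attained by a new code which occasionally sends dummy packets. The constants in these statements are independent of $q$ but may be exponential in $m$.

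Section 2 fixes the notation and recalls coset coding. Section 3 defines the model for general outer codes and gives an example. Section 4 proves the lower bound and its tightness, and then treats the MRD scheme and restricted tapping time. Section 5 concludes with the remaining gaps.

\section{Preliminaries}

This section collects the notation and the known facts used later.

\subsection{Notation}

Information is measured in nats. We write $[r]=\{1,\dots,r\}$, and $\one[\cdot]$ or $\one_C$ for indicator functions. The symbol $\E_s$ denotes the uniform average over messages $s$. We fix a nontrivial additive character $\chi$ of $\F_q$. The functions $u\mapsto\chi(b\cdot u)$, $b\in\F_q^d$, form an orthonormal basis with respect to the uniform distribution on $\F_q^d$.

\subsection{Network Coding}

The source sends $X=(X^{(1)},\dots,X^{(m)})\in\F_q^{nm}$, with $X^{(t)}\in\F_q^n$ sent in slot $t$. The network code is linear and lets every sink recover $X$. In slot $t$, a link with global coding vector $b\in\F_q^n$ carries $b\cdot X^{(t)}$. An eavesdropper with $\mu$ taps per slot therefore observes
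\[
W=(B_1X^{(1)},\dots,B_mX^{(m)}),\qquad B_t\in\F_q^{\mu\times n}.
\]

\subsection{Universal Secure Network Code}

The message $S$ is uniform on $\F_q^\kappa$. The \emph{coset code} of a matrix $M\in\F_q^{\kappa\times nm}$ of rank $\kappa$ sends a uniformly random solution $X$ of $MX=S$. Let $D$ be the row space of $M$, let $V_t$ be that of $B_t$, and put $V=V_1\times\dots\times V_m$. Since $X$ is uniform,
\begin{equation}\label{eq:coset}
I(S;W)=\bigl(\dim D+\dim V-\dim(D+V)\bigr)\ln q=\dim(D\cap V)\ln q .
\end{equation}

The \emph{MRD scheme} \cite{SK} is the coset code obtained by writing the parity check matrix $H$ of an $[n,n-k]$ MRD code over $\F_{q^m}$, $m\ge n$, in a basis of $\F_{q^m}$ over $\F_q$. Slot $t$ carries the coefficients of the $t$-th basis element, and $\kappa=km$. This scheme has $I(S;W)=0$ whenever $\mu\le n-k$ and $B_1=\dots=B_m$.

\section{Stronger Eavesdropping Model}

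We keep the eavesdropper of \cite{SMU} and drop all structural assumptions on the outer code.

\subsection{Model Definition}

\begin{definition}[outer code]
An outer code consists of a finite-valued public seed $\Omega$ independent of $S$, a stochastic encoder producing $X$ from $(S,\Omega)$, and a decoding function $F$. Its error probability is $\Pr[F(\Omega,X)\ne S]$. The code is seedless if $\Omega$ is constant.
\end{definition}

\begin{definition}[leakage]
The leakage of an outer code is
\[
\Lk=\max_{B_1,\dots,B_m\in\F_q^{\mu\times n}}I(S;\Omega,W).
\]
\end{definition}

Thus the eavesdropper learns the seed, but her taps do not depend on it, as in \cite{Mat}. The maximum may be restricted to matrices of rank $\mu$. Universal $m$-strong security in the sense of \cite{SMU} means that a seedless code has error probability zero and $\Lk=0$.

Except in Section \ref{sec:time}, we assume $1\le\mu<n$ and $1\le\kappa\le(n-\mu)m$. We put
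\[
h=n-\mu,\qquad\Delta=hm-\kappa,\qquad r=\lfloor\Delta/h\rfloor+1\le m,
\]
\[
\Phi(\varepsilon)=q^{-\Delta-1}\ln\Bigl(1+\frac{q-1}{1+\varepsilon q^r}\Bigr).
\]
In particular, $\Phi(0)=q^{-\Delta-1}\ln q$.

\subsection{Code Example}\label{sec:example}

Let $n=m=2$ and $\mu=\kappa=1$, so that $\Delta=1$ and $r=2$. Split the message at random as $S=y_1+y_2$, and send $X^{(t)}=(\lambda_t,\lambda_ty_t)$ with independent uniform $\lambda_t\ne0$. A tap in slot $t$ reveals at most whether $y_t$ equals a value $c_t$ chosen by the eavesdropper, in which case the tapped symbol is zero. With probability $q^{-2}$ she sees two zeros and learns $S$. Hence $\Lk\ge q^{-2}\ln q$.

Now let the sender, with probability $\varepsilon$, discard the codeword and fill each slot independently with either the zero vector or a uniform vector, each with probability $1/2$. Each of the four patterns of zero and nonzero observations then has probability at least $\varepsilon/16$. Its conditional probability given $S$ has variance at most $q^{-3}$. Bounding the mutual information by the chi-square divergence gives $\Lk\le64/(\varepsilon q^3)$.

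So a fixed, arbitrarily small error probability lowers the leakage of this code by a power of $q$. A tight lower bound has to be sensitive to this effect.

\section{Security Analysis}

We first prove that every code with $\varepsilon\le1/4$ leaks at least a multiple of $\Phi(\varepsilon)$, and then construct codes of that order.

\subsection{Proof of Vulnerability for General Outer Codes}

The plan is to take a test function that detects the dependence between $S$ and part of $X$, and to estimate it without bias from randomly chosen taps. A bound on the second moment of the estimator then gives a lower bound on the leakage. This much follows the Hammersley--Chapman--Robbins argument. The estimator comes from inverting the finite Radon transform \cite{Bol}, in the manner of classical shadows \cite{HKP}.

The difficulty is that the code can put its probability mass where the second moment is large, as the dummy packets do. We overcome it by finding a class of test functions such that \emph{the second moment, suitably scaled, is again in the class}. Mass placed where the second moment is large then causes either decoding errors or further leakage.

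Fix integers $d_1,\dots,d_r\ge1$. Let $\mathcal U_t=\F_q^{d_t+1}$ and $\mathcal U=\prod_t\mathcal U_t$. Let $\mathcal C_t$ be the set of affine hyperplanes of $\mathcal U_t$. It splits into $N_t=(q^{d_t+1}-1)/(q-1)$ parallel classes of size $q$. For $A\subseteq[r]$, put $\mathcal C_A=\prod_{t\in A}\mathcal C_t$ and $A^c=[r]\setminus A$. An element $C\in\mathcal C_{[r]}$ is called a \emph{cell} and is identified with $C_1\times\dots\times C_r\subseteq\mathcal U$.

For $f:\mathcal U\to\mathbb R$ and $C_A\in\mathcal C_A$, let $E_{C_A}f$ be the function of the variables in $A^c$ obtained by averaging over $u_t\in C_t$ for all $t\in A$. Let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on the remaining variables; it is the absolute value if none remain. Define
\[
\|f\|_*=\max_{A,\,C_A}\bigl\|E_{C_A}|f|\bigr\|.
\]
For a nonnegative function $\sigma$ on cells, define its marginals by
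\[
\sigma_A(C_A)=q^{-|A^c|}\sum_{C_{A^c}\in\mathcal C_{A^c}}\sigma(C_A,C_{A^c}).
\]
Finally, for a function $g$ on $\mathcal U_t$ with mean $\bar g$, put
\[
T_tg(C_t)=E_{C_t}g-(1-1/N_t)\bar g,
\]
and let $T=T_1\otimes\dots\otimes T_r$. It maps functions on $\mathcal U$ to functions on cells.

\begin{lemma}\label{lem:radon}
Let $f:\mathcal U\to\mathbb R$ and $\sigma=(Tf)^2$.
\begin{enumerate}
\item[(i)] $f(u)=\sum_{C\ni u}Tf(C)$ for all $u\in\mathcal U$.
\item[(ii)] For each $A$ and $C_A$ there are weights $w(C'_A)\ge0$, independent of $f$ and with sum at most $2^{|A|}$, such that
\[
\sigma_A(C_A)^{1/2}\le\sum_{C'_A\in\mathcal C_A}w(C'_A)\bigl\|E_{C'_A}|f|\bigr\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one factor $\mathcal U_t$, and choose a normal vector $b$ for each parallel class. Let $P_b$ be the orthogonal projection onto the span of $\chi(\lambda b\cdot u)$, $\lambda\ne0$. These projections are mutually orthogonal, and $g=\bar g+\sum_bP_bg$. If $C_t$ passes through $u$ and has normal $b$, then
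\[
T_tg(C_t)=P_bg(u)+\bar g/N_t .
\]
Summing over $b$ gives (i) for one factor, and hence for the tensor product. The same formula gives
\[
q^{-1}\sum_{C_t}\bigl(T_tg(C_t)\bigr)^2=\sum_b\|P_bg\|^2+\bar g^2/N_t\le\|g\|^2 .
\]
A tensor product of contractions between Hilbert spaces is a contraction. Therefore $\sigma_A(C_A)^{1/2}\le\|f'\|$, where $f'$ is obtained by applying $T_t$ to $f$ for $t\in A$ only and evaluating at $C_A$.

The mean $\bar g$ is the average of $E_{C'_t}g$ over one parallel class. So $T_tg(C_t)$ is a linear combination of hyperplane averages whose coefficients have absolute sum at most $2$. Hence $f'$ is a combination of the functions $E_{C'_A}f$ whose coefficients have absolute sum at most $2^{|A|}$. The triangle inequality gives (ii).
\end{proof}

\begin{lemma}\label{lem:back}
Let $\sigma\ge0$ satisfy $\sigma_K\le4^{|K|}$ everywhere, for all $K\subseteq[r]$, and put $G=\sum_C\sigma(C)\one_C$. Then, for all $A$ and $C_A$,
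\begin{equation}\label{eq:back}
\|E_{C_A}G\|\le5^{|A^c|/2}\sum_{K\subseteq A}2^{|K|}\sigma_K(C_K)^{1/2}\le5^r,
\end{equation}
where $C_K$ is the restriction of $C_A$ to $K$.
\end{lemma}

\begin{proof}
Two distinct hyperplanes are disjoint or meet in a fraction $1/q$ of their points. Thus
\[
E_{C_t}\one_{C'_t}\le\one[C_t=C'_t]+q^{-1},\qquad
\langle\one_{C_t},\one_{C'_t}\rangle\le q^{-1}\bigl(\one[C_t=C'_t]+q^{-1}\bigr).
\]
Multiplying the first inequality over $t\in A$ and expanding, we obtain
\[
0\le E_{C_A}G\le\sum_{K\subseteq A}G_K,\qquad
G_K=\sum_{C'\in\mathcal C_{A^c}}\sigma_{K\cup A^c}(C_K,C')\one_{C'} .
\]
Multiplying the second over $t\in A^c$ and expanding, we obtain
\begin{align*}
\|G_K\|^2&\le\sum_{J\subseteq A^c}q^{-|J|}\sum_{C'_J\in\mathcal C_J}\sigma_{K\cup J}(C_K,C'_J)^2\\
&\le\sum_{J\subseteq A^c}4^{|K|+|J|}\sigma_K(C_K)=4^{|K|}5^{|A^c|}\sigma_K(C_K).
\end{align*}
This proves the first inequality in \eqref{eq:back}. The second follows from $\sum_{K\subseteq A}4^{|K|}=5^{|A|}$.
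\end{proof}

Call a family $(\psi_s)_{s\in\F_q^\kappa}$ of real functions on $\mathcal U$ \emph{admissible} if
\[
\|\psi_s\|_*\le1\ \text{ for all }s,\qquad
\E_s\bigl\|E_{C_A}|\psi_s|\bigr\|^2\le1/q\ \text{ for all }A\text{ and }C_A .
\]
The next lemma supplies admissible families and states the closure property.

\begin{lemma}\label{lem:closed}
\begin{enumerate}
\item[(i)] Let $f\ge0$ satisfy $\|f\|_*\le1$, and let each set $\Lambda(u)\subseteq\F_q^\kappa$ have at most $q^{\kappa-1}$ elements. Then the family $\psi_s(u)=f(u)\one[s\in\Lambda(u)]$ is admissible.
\item[(ii)] Let $(\psi_s)$ be any admissible family, and put $G_s=\sum_C(T\psi_s(C))^2\one_C$ and $\bar G=\E_sG_s$. Then $(5^{-r}G_s)$ is admissible, $\|q\bar G\|_*\le5^r$, and $q\bar G\le q^r$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $0\le\psi_s\le f$, which gives the first condition. We also have $\E_s\psi_s\le f/q$. So, pointwise,
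\[
\E_s(E_{C_A}\psi_s)^2\le(E_{C_A}f)\,\E_sE_{C_A}\psi_s\le(E_{C_A}f)^2/q,
\]
which gives the second.

(ii) Put $\sigma^s=(T\psi_s)^2$. Lemma \ref{lem:radon}(ii), together with Minkowski's inequality for the average over $s$, gives
\[
\sigma^s_K\le4^{|K|},\qquad\E_s\sigma^s_K\le4^{|K|}/q .
\]
Lemma \ref{lem:back} applied to $\sigma^s$ gives $\|G_s\|_*\le5^r$. Minkowski's inequality applied to the middle expression in \eqref{eq:back} gives
\[
\bigl(\E_s\|E_{C_A}G_s\|^2\bigr)^{1/2}\le5^{|A^c|/2}\sum_{K\subseteq A}4^{|K|}q^{-1/2}\le5^rq^{-1/2}.
\]
So $(5^{-r}G_s)$ is admissible. Lemma \ref{lem:back} also applies to $\sigma=q\,\E_s\sigma^s$, and gives $\|q\bar G\|_*\le5^r$. For this $\sigma$ we have $q\bar G\le\sum_C\sigma(C)=q^r\sigma_\emptyset\le q^r$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $1\le\mu<n$, $1\le\kappa\le(n-\mu)m$ and $0\le\varepsilon\le1/4$. Over any field $\F_q$, every outer code with error probability at most $\varepsilon$, with or without a seed, satisfies
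\[
\Lk\ge\frac18\Bigl(\frac{q-1}{5q}\Bigr)^r\Phi(\varepsilon)\ge\frac{\Phi(\varepsilon)}{8\cdot10^r}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the taps.} Put $d_1=\dots=d_{r-1}=h$ and $d_r=\Delta+1-h(r-1)$, so that $1\le d_t\le h$ and $\sum_td_t=\Delta+1$. For $t\le r$, let $U_t\in\mathcal U_t$ consist of coordinates $\mu,\dots,\mu+d_t$ of $X^{(t)}$, and put $U=(U_1,\dots,U_r)$. Let $Z$ consist of $\Omega$, the first $\mu-1$ coordinates of $X^{(t)}$ for $t\le r$, and the first $\mu$ coordinates of $X^{(t)}$ for $t>r$.

Observing $Z$ leaves one free tap in each slot $t\le r$. Therefore
\begin{equation}\label{eq:taps}
I(S;Z,b_1\cdot U_1,\dots,b_r\cdot U_r)\le\Lk
\end{equation}
for each of the $N=\prod_tN_t$ choices of normals $(b_1,\dots,b_r)$. Note that $N\le q^{\Delta+1}(q/(q-1))^r$.

The pair $(Z,U)$ contains the seed and $\mu m+\Delta+1=nm-(\kappa-1)$ coordinates of $X$. Let $\Lambda(z,u)$ be the set of decoder outputs as the other $\kappa-1$ coordinates vary. Then
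\[
|\Lambda(z,u)|\le q^{\kappa-1},\qquad\Pr[S\notin\Lambda(Z,U)]\le\varepsilon .
\]

\emph{Step 2: an extremal test function.} Let $P$ be the law of $(S,Z,U)$, and let $P'=P_S\times P_{Z,U}$. Call $\psi(s,z,u)$ a test function if it forms an admissible family for each fixed $z$. Test functions form a compact set, so we can define
\[
\rho=\max_\psi\,(\E_P\psi-\E_{P'}\psi).
\]
Suppose that $f(z,u)\ge0$ and $\|f(z,\cdot)\|_*\le1$ for all $z$. By Lemma \ref{lem:closed}(i), $f(z,u)\one[s\in\Lambda(z,u)]$ is a test function. Its mean is at least $\E f(Z,U)-\varepsilon\max f$ under $P$, and at most $\E f(Z,U)/q$ under $P'$. Hence
\begin{equation}\label{eq:list}
(1-1/q)\,\E f(Z,U)\le\rho+\varepsilon\max f .
\end{equation}
The choice $f=1$ gives $\rho\ge1-1/q-\varepsilon\ge1/4$.

\emph{Step 3: its second moment.} Let $\psi$ attain $\rho$, and put
\[
a_{s,z}=T\psi(s,z,\cdot),\qquad G(s,z,u)=\sum_{C\ni u}a_{s,z}(C)^2 .
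\]
By Lemma \ref{lem:closed}(ii), $5^{-r}G$ is a test function. The definition of $\rho$ therefore gives
\[
\E_PG-\E_{P'}G\le5^r\rho .
\]
By the same lemma, \eqref{eq:list} applies to $f=5^{-r}q\,\E_sG$, and $\max f\le(q/5)^r$. Using $5^r\rho\ge1$, we get
\[
\E_{P'}G=\frac{5^r}{q}\,\E f(Z,U)\le\frac{5^r\rho+\varepsilon q^r}{q-1}\le5^r\rho\,\eta,\qquad\eta=\frac{1+\varepsilon q^r}{q-1}.
\]
For $0<\theta<1$, the mixture $P_\theta=\theta P+(1-\theta)P'$ thus satisfies
\begin{equation}\label{eq:second}
\E_{P_\theta}G\le5^r\rho\,(\theta+\eta).
\end{equation}

\emph{Step 4: mutual information.} Write $P(s,z,C)=\sum_{u\in C}P(s,z,u)$, and likewise for $P'$ and $P_\theta$. If $P'(s,z,C)=0$, then $P(s,z,C)=0$, and we omit such terms. Define
\[
\Gamma(\theta)=\sum_{s,z,C}\frac{\bigl(P(s,z,C)-P'(s,z,C)\bigr)^2}{P_\theta(s,z,C)} .
\]
Lemma \ref{lem:radon}(i) and the Cauchy--Schwarz inequality give
\[
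\rho^2=\Bigl(\sum_{s,z,C}a_{s,z}(C)\bigl(P(s,z,C)-P'(s,z,C)\bigr)\Bigr)^2\le\Gamma(\theta)\,\E_{P_\theta}G .
\]
By \eqref{eq:second} and $\rho\ge1/4$, it follows that $\Gamma(\theta)\ge1/\bigl(4\cdot5^r(\theta+\eta)\bigr)$.

Taylor's formula for $x\ln x$ states that, for $p\ge0$ and $p'>0$,
\[
p\ln\frac p{p'}-p+p'=\int_0^1(1-\theta)\frac{(p-p')^2}{\theta p+(1-\theta)p'}\,d\theta .
\]
Apply it with $p=P(s,z,C)$ and $p'=P'(s,z,C)$. The cells with given normals correspond to the values of $(b_1\cdot U_1,\dots,b_r\cdot U_r)$. So the sum of the left side over $s$, $z$ and these cells is the mutual information in \eqref{eq:taps}. Summing over the normals as well,
\[
N\Lk\ge\int_0^1(1-\theta)\Gamma(\theta)\,d\theta
\ge\frac1{4\cdot5^r}\int_0^1\frac{1-\theta}{\theta+\eta}\,d\theta
\ge\frac{\ln(1+1/\eta)}{8\cdot5^r}.
\]
The last step is Chebyshev's integral inequality for the decreasing functions $1-\theta$ and $1/(\theta+\eta)$. The bound on $N$ from Step 1 completes the proof.
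\end{proof}

Taking $\varepsilon=0$ and $\kappa=km$ extends the main theorem of \cite{SMU} to all codes, with an explicit bound.

\begin{corollary}
For $k\ge1$ and $1\le\mu\le n-k$, no outer code with $\kappa=km$ is universal $m$-strongly secure. For $\mu=n-k$, every error-free outer code with $\kappa=km$ has $\Lk\ge(\ln q)/(80q)$, however large $m$ is.
\end{corollary}

\subsection{Tightness of the Bound}

Part (a) below is the random linear scheme of \cite{Mat}, evaluated by \eqref{eq:coset}. Part (b) is the known technique of masking with a small-bias distribution \cite{DS}. We include their short proofs for completeness. Part (c) requires a new code, which generalizes the example of Section \ref{sec:example}.

\begin{theorem}\label{thm:upper}
Let $1\le\mu<n$ and $1\le\kappa\le(n-\mu)m$.
\begin{enumerate}
\item[(a)] There is an error-free code with a seed such that $\Lk\le2\Phi(0)$.
\item[(b)] There is an error-free seedless code such that $\Lk\le4(nm+2)\,q\,\Phi(0)$.
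\item[(c)] If $q\ge(n-\mu)m$ and $0\le\varepsilon\le1/4$, there is a code with a seed and error probability at most $\varepsilon$ such that $\Lk\le6\cdot18^m\,\Phi(\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that every $B_t$ has rank $\mu$.

(a) Use a coset code whose matrix $M$, chosen uniformly among those of rank $\kappa$, is the seed. A given one-dimensional subspace of $V$ lies in $D$ with probability at most $q^{\kappa-nm}$. There are fewer than $q^{\mu m}/(q-1)$ such subspaces. So $\E\dim(D\cap V)\le q^{-\Delta}/(q-1)\le2q^{-\Delta-1}$, and \eqref{eq:coset} gives the claim.

(b) Send $X=(S+g(R),R)$, where $R$ is uniform on $\F_q^{nm-\kappa}$ and $g$ is a fixed map into $\F_q^\kappa$. For $\xi=(\xi',\xi'')\ne0$, put $b(\xi)=\E\chi(\xi'\cdot g(R)+\xi''\cdot R)$. This is zero if $\xi'=0$. If $\xi'\ne0$ and $g$ is chosen uniformly, Hoeffding's inequality for the real and imaginary parts gives
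\[
\Pr\bigl[|b(\xi)|^2>\tau\bigr]\le4\exp(-q^{nm-\kappa}\tau/4).
\]
By the union bound, some $g$ has $|b(\xi)|^2\le4q^{\kappa-nm}\ln(4q^{nm})$ for all $\xi\ne0$. For this $g$ and each $s$, the chi-square divergence of $P_{W|S=s}$ from the uniform distribution is
\[
\sum_{\xi\in V\setminus\{0\}}|b(\xi)|^2\le4(nm+2)q^{-\Delta}\ln q .
\]
This quantity bounds $I(S;W)$.

(c) If $\varepsilon q^r\le1$, then $\Phi(0)\le2\Phi(\varepsilon)$ by concavity of the logarithm, and (a) suffices. Assume $\varepsilon q^r>1$.

\emph{The code.} Let $M\in\F_q^{\kappa\times hm}$ generate a Reed--Solomon code, which has minimum distance $\Delta+1$. Split its words into blocks $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_t\in\F_q^h$. A nonzero word has at least $r$ nonzero blocks. Exactly $q^{hj-\Delta}$ words vanish outside a given set of $j\ge r$ blocks.

The sender chooses a uniform solution $y=(y_1,\dots,y_m)$ of $My=S$ and sets $U_t=(\lambda_t,\lambda_ty_t)\in\F_q^{h+1}$, with independent uniform $\lambda_t\ne0$. With probability $\varepsilon$ it uses a dummy instead, in which each $U_t$ is independently the zero vector or a uniform vector, each with probability $1/2$. In both cases it sends
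\[
X^{(t)}=L_t(U_t,R_t).
\]
Here the $R_t\in\F_q^{\mu-1}$ are independent and uniform, and the seed consists of independent uniform invertible $n\times n$ matrices $L_1,\dots,L_m$. Unless the dummy is used, a sink recovers $y$ and hence $S$.

\emph{The observed density.} Write a point of $\F_q^n$ as $(u,u'')$, with $u=(u_0,u')\in\F_q\times\F_q^h$ and $u''\in\F_q^{\mu-1}$. In this part, $V_t$ denotes the row space of $B_tL_t$. These are independent uniform $\mu$-dimensional spaces of linear forms. Let $V'_t\subseteq V_t$ consist of the forms that depend only on $u$. A fixed nonzero form $\ell$ in $u$ satisfies
\begin{equation}\label{eq:prob}
\Pr[\ell\in V_t]\le q^{-h},\qquad\Pr[\dim V'_t\ge2\mid\ell\in V_t]\le\frac1{q-1}.
\end{equation}
For the second bound, work modulo $\ell$. The forms in $u$ give $(q^h-1)/(q-1)$ one-dimensional subspaces, and each lies in $V_t/\langle\ell\rangle$ with probability $(q^{\mu-1}-1)/(q^{n-1}-1)\le q^{-h}$.

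All densities below are relative to uniform distributions. Let $\Pi_t$ be conditional expectation given the forms in $V_t$. It fixes $\chi(\ell)$ if $\ell\in V_t$ and annihilates it otherwise. For $\zeta\in\F_q^h$ and $c,x\in\F_q$, define
\[
g_\zeta(u)=\frac q{q-1}\one[u_0\ne0]\,\chi(\zeta\cdot u'/u_0),\qquad\ell_{c,\zeta}(u)=\zeta\cdot u'-cu_0,
\]
\[
e(x)=\sum_{\lambda\ne0}\chi(\lambda x)=q\one[x=0]-1 .
\]
For uniform $x$, the means of $e$, $|e|$ and $e^2$ are $0$, $2(q-1)/q$ and $q-1$. Checking the cases $u_0\ne0$ and $u_0=0$ shows that, for $\zeta\ne0$ and $\lambda\ne0$,
\begin{equation}\label{eq:cone}
g_{\lambda\zeta}=\frac1{q-1}\sum_{c\in\F_q}\chi(\lambda c)\,e(\ell_{c,\zeta}).
\end{equation}

Expand the constraint $My=s$ in characters. Given the seed and $S=s$, the density of $W$, viewed as a function on $(\F_q^n)^m$, is then $Q+\delta_s$, where
\begin{align*}
Q&=(1-\varepsilon)\prod_t\Pi_tg_0+\varepsilon\prod_t\pi_t,\qquad
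\pi_t=\tfrac12\bigl(1+q^{\dim V'_t}\one[V'_t\text{ vanishes at }u]\bigr),\\
\delta_s&=(1-\varepsilon)\sum_{v\in\F_q^\kappa\setminus\{0\}}\chi(-v\cdot s)\prod_t\Pi_tg_{(vM)_t}.
\end{align*}
Note that $\E_s\delta_s=0$. From now on, $\E$ averages over the seed, a uniform $s$, and an independent uniform point. We bound $\alpha=\E|\delta_s|$ and $\beta=\E[\delta_s^2/Q]$.

\emph{The bound on $\alpha$.} Fix $v\ne0$. Let $\xi=vM$, let $J$ be its set of nonzero blocks, and let $j=|J|$. By \eqref{eq:cone}, the terms of $\delta_s/(1-\varepsilon)$ indexed by the nonzero multiples of $v$ add up to
\[
\frac1{(q-1)^j}\sum_{c\in\F_q^J}e\Bigl(\sum_{t\in J}c_t-v\cdot s\Bigr)
\prod_{t\in J}\one[\ell_{c_t,\xi_t}\in V_t]\,e(\ell_{c_t,\xi_t})\prod_{t\notin J}\Pi_tg_0 .
\]
By \eqref{eq:prob}, the mean absolute value of this expression is at most
\[
\Bigl(\frac q{q-1}\Bigr)^jq^{-hj}\Bigl(\frac{2(q-1)}q\Bigr)^{j+1}=2^{j+1}(q-1)q^{-hj-1}.
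\]
Each $J$ arises from at most $q^{hj-\Delta}/(q-1)$ such groups of terms. Hence
\[
\alpha\le2\cdot3^mq^{-\Delta-1}\le18^mq^{-\Delta-1}.
\]

\emph{The bound on $\beta$.} Orthogonality in $s$ and the inequality $Q\ge\varepsilon\prod_t\pi_t$ give
\[
\beta\le\frac1\varepsilon\sum_{v\ne0}\prod_t\gamma\bigl((vM)_t\bigr),\qquad
\gamma(\zeta)=\E\frac{|\Pi_tg_\zeta|^2}{\pi_t}.
\]
Since $0\le g_0\le2$, $\E g_0=1$ and $\pi_t\ge1/2$, we have $\gamma(0)\le4$.

For $\zeta\ne0$, let $\nu$ be the number of $c$ with $\ell_{c,\zeta}\in V_t$. The forms $\ell_{c,\zeta}$ are pairwise linearly independent, so the terms in \eqref{eq:cone} are orthogonal. Given $V_t$, the mean of $|\Pi_tg_\zeta|^2/\pi_t$ is therefore at most $2\nu/(q-1)$. If $\dim V'_t\le1$, then $\nu\le1$, and this mean is exactly
\[
\frac\nu{(q-1)^2}\Bigl(\frac1q\cdot\frac{2(q-1)^2}{q+1}+\frac{q-1}q\cdot2\Bigr)=\frac{4\nu}{q^2-1}.
\]
This is where the zero vectors of the dummy gain a factor of order $q$. By \eqref{eq:prob},
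\[
\gamma(\zeta)\le q^{1-h}\Bigl(\frac4{q^2-1}+\frac2{(q-1)^2}\Bigr)\le14q^{-h-1}.
\]
It follows that
\[
\beta\le\frac1\varepsilon\sum_{j\ge r}\binom mjq^{hj-\Delta}(14q^{-h-1})^j4^{m-j}\le\frac{18^mq^{-\Delta-r}}\varepsilon .
\]

\emph{The leakage.} For $x\ge-1$ we have
\[
(1+x)\ln(1+x)-x\le|x|\log_2(1+|x|).
\]
Indeed, the left side is at most $x\ln(1+x)$ for $x\ge0$, and at most $x^2$ for $x\le0$. Take $x=\delta_s/Q$ and apply Jensen's inequality with weights $|\delta_s|/\alpha$; the case $\alpha=0$ is trivial. This gives
\[
I(S;\Omega,W)\le\E\bigl[|\delta_s|\log_2(1+|\delta_s|/Q)\bigr]\le\alpha\log_2(1+\beta/\alpha).
\]
The last expression increases in both $\alpha$ and $\beta$, so
\[
\Lk\le18^mq^{-\Delta-1}\log_2\Bigl(1+\frac q{\varepsilon q^r}\Bigr).
\]
Since $\varepsilon q^r>1$, we have $q/(\varepsilon q^r)\le4(q-1)/(1+\varepsilon q^r)$. The inequality $\log_2(1+4x)\le6\ln(1+x)$ for $x\ge0$ finishes the proof.
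\end{proof}

Theorems \ref{thm:main} and \ref{thm:upper} together give the following. For (ii), note that $\Delta/m\to h-R_0$ and $r/m\to(h-R_0)/h$.

\begin{corollary}\label{cor:tight}
Let $1\le\mu<n$ and $1\le\kappa\le hm$.
\begin{enumerate}
\item[(i)] Let $q\ge hm$ and $0\le\varepsilon\le1/4$. The infimum of $\Lk$ over codes with a seed and error probability at most $\varepsilon$ lies between $\Phi(\varepsilon)/(8\cdot10^m)$ and $6\cdot18^m\Phi(\varepsilon)$.
\item[(ii)] Fix any $q,n,\mu$, and let $m\to\infty$ with $\kappa/m\to R_0<h$. Let $\Lk^*$ be the infimum of $\Lk$ over error-free codes, either with or without a seed. Every limit point of $-\frac1m\log_q\Lk^*$ lies between
\[
h-R_0\qquad\text{and}\qquad(h-R_0)\Bigl(1+\frac{\log_q10}h\Bigr).
\]
\end{enumerate}
\end{corollary}

\subsection{Leakage of the MRD Scheme for $\mu=n-k$}

By \eqref{eq:coset}, the theorem of \cite{SMU} amounts to saying that the MRD scheme leaks at least one symbol. At the rate for which the scheme was designed, the number of leaked symbols is in fact unbounded. The proof repeatedly picks words with prescribed zeros, in the spirit of the residual code argument for the Griesmer bound and of lower bounds for list recovery \cite{LS}.

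\begin{theorem}
Let $1\le\mu<n$, and let $J\ge1$ be an integer with $m\ge(J+n)(n/h)^J$. Every seedless coset code with $\kappa=hm$ has $\Lk\ge\mu J\ln q$. In particular, for fixed $n$ and $k$, the MRD scheme with $\mu=n-k$ leaks at least $(\mu-o(1))\log_{n/k}m$ symbols as $m\to\infty$, for every $q$, $H$ and basis.
\end{theorem}

\begin{proof}
Put $m_0=m$, $m_{j+1}=\lfloor(hm_j-\mu J)/n\rfloor$ and $c=J+n/\mu$. Then $m_{j+1}+c\ge(h/n)(m_j+c)$. By the assumption on $m$, it follows that $m_0>m_1>\dots>m_J\ge0$.

Suppose that, for some $j<J$, we have chosen $\mu$-dimensional spaces $V_t$ for $t>m_j$. Suppose also that we have $\mu j$ independent words of $D$ which vanish in the slots $t\le m_j$ and whose entries lie in $V_t$ for $t>m_j$. For $j=0$ there is nothing to choose.

Consider the words of $D$ that vanish for $t\le m_{j+1}$ and have entries in $V_t$ for $t>m_j$. They form a space which contains the words chosen so far and has dimension at least
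\[
hm-h(m-m_j)-nm_{j+1}\ge\mu J .
\]
Extend the independent family by $\mu$ words from this space. For $m_{j+1}<t\le m_j$, choose $V_t$ to contain the entries of these $\mu$ words. The earlier words vanish in these slots, so the hypothesis holds for $j+1$.

After $J$ steps, choose the remaining $V_t$ arbitrarily. Then $\dim(D\cap V)\ge\mu J$, and \eqref{eq:coset} applies.
\end{proof}

\subsection{Restricted Tapping Time}\label{sec:time}

Suppose now that the eavesdropper taps in at most $m'$ slots of her choice. Call a code \emph{$(\mu,m')$-secure} if $I(S;\Omega,W)=0$ for all such taps. Finding a necessary and sufficient condition for the MRD scheme was left open in \cite{SMU}. One follows from the classical fact, underlying the Cram\'er--Wold theorem and Vazirani's XOR lemma, that the laws of all linear forms determine a distribution.

\begin{theorem}
Let $1\le\mu\le n$, $1\le m'\le m$ and $1\le\kappa\le nm$.
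\begin{enumerate}
\item[(i)] An outer code is $(\mu,m')$-secure if and only if it is $(n,m')$-secure.
\item[(ii)] The MRD scheme is $(\mu,m')$-secure if and only if $H$ maps $Y^n$ onto $\F_{q^m}^k$ whenever $Y$ is the $\F_q$-span of $m-m'$ of the basis elements.
\item[(iii)] An error-free $(\mu,m')$-secure code exists only if $\kappa\le n(m-m')$. For $q\ge nm$ this condition is also sufficient.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $A$ be a set of $m'$ slots, and let $X_A$ be their content. Every linear form in $X_A$ is a sum of one form per slot, so it can be computed with one tap per slot. Security therefore implies that $\E[\chi(\xi\cdot X_A)\mid S=s,\Omega=\omega]$ does not depend on $s$, for any $\xi$ and $\omega$. By Fourier inversion, $S$ is independent of $(\Omega,X_A)$, which is $(n,m')$-security. The converse is immediate.

(ii) By (i) and \eqref{eq:coset}, a coset code is secure exactly when no nonzero word of $D$ is supported on $m'$ slots. Equivalently, the columns of $M$ belonging to any $m-m'$ slots have rank $\kappa$. For the MRD scheme this is the stated condition.

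(iii) For a secure error-free code, (i) gives
\[
\kappa\ln q=I(S;X\mid\Omega,X_A)\le n(m-m')\ln q .
\]
Conversely, let $\kappa\le n(m-m')$ and $q\ge nm$. Take the coset code of a generator matrix of a Reed--Solomon code of length $nm$ and dimension $\kappa$. Any $\kappa$ of its columns are independent, so it meets the rank condition in the proof of (ii).
\end{proof}

For $\kappa=km$, part (iii) sharpens the necessary condition $m'\le m(n-k)/\mu$ of \cite{SMU} to $m'\le m(n-k)/n$. Part (i) shows that the further condition $\mu\le n-1$ stated there is not necessary. Indeed, for $k<n$ the MRD scheme is $(1,1)$-secure, and hence $(n,1)$-secure.

\section{Conclusion}

The vulnerability found in \cite{SMU} is shared by every outer code with error probability $\varepsilon\le1/4$. For codes with a public seed and $q\ge(n-\mu)m$, the least leakage equals $\Phi(\varepsilon)$ up to a factor depending only on $m$. At full rate, the MRD scheme leaks a number of symbols that grows with the packet length.

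Two gaps remain. For seedless error-free codes, our upper and lower bounds differ by a further factor of order $nmq$. For fixed $q$ and growing $m$, Corollary \ref{cor:tight} determines the error-free leakage exponent only within the factor $1+(\log_q10)/(n-\mu)$.

\end{document}
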